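\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator*{\Ave}{Ave}
\DeclareMathOperator{\supp}{supp}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\ks}{\kappa^*}

\title{\bf A Sharp Limit for Active-Set Methods in Distributed Best Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed best subset selection saves computation and communication by working with a few variables at a time, so that it reads the Gram matrix only through the columns of variables that have entered an active set. Its known guarantee requires a nearly orthogonal design. We determine exactly how far this requirement can be relaxed by any procedure of this kind. For $s$-sparse signals, the threshold for the restricted condition number of order $2s$ is $4+2\sqrt2$. Below it, a new procedure activates $O(s\log 2R)$ variables, where $R$ is the dynamic range of the signal, and returns the pooled oracle estimator when the nonzero coefficients are at least of order $\sqrt{\log p/N}$. At the threshold, every procedure must activate $\Omega(p/s^2)$ of the $p$ variables before it finds one relevant variable, however strong the signal. The threshold corresponds to the isometry constant $\delta_{2s}\approx0.7445$, beyond the sharp limit $1/\sqrt2$ of $\ell_1$ minimization. At order $ts$ with $t\ge2$, the threshold is $2t+2\sqrt{t(t-1)}$, exactly one more than the condition number at which $\ell_1$ minimization breaks down.
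\end{abstract}

\section{Introduction}

\subsection{Literature review}

When a regression dataset has many predictors and is spread over many machines, its full Gram matrix is expensive to form and to transmit. Surrogate likelihood methods avoid this cost by combining the Hessian of one machine with gradients from the others \citep{Wang2017,Jordan2019}. \citet{Lan2024} impose an $\ell_0$ constraint on the surrogate and solve the resulting problem by splicing \citep{Zhu2020}. Their algorithm, DBESS, iterates until the active set stabilizes, refits on that set, and chooses the model size by an information criterion.

Both the broadcasts and the splicing steps of DBESS involve only the Gram columns of active variables. The support recovery theorem for DBESS rests on a near-orthogonality condition, Assumption (A3) of \citet{Lan2024}. Exhaustive search needs no such condition, but it reads the whole Gram matrix. We ask how much correlation a method can tolerate while reading only a few columns.

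Sharp answers are known for particular estimators. Write $\delta_r$ for the restricted isometry constant of order $r$. For $t\ge4/3$, $\ell_1$ minimization recovers all $s$-sparse vectors when $\delta_{ts}<\sqrt{(t-1)/t}$, and for large $s$ this constant cannot be increased \citep{Cai2014,Davies2009}. \citet{Zhang2026} gives sharp thresholds for the lasso with a cap on the support size.

Lower bounds for broader classes address other questions. \citet{Axiotis2021}, using an example of \citet{Foster2015}, show that greedy selection rules may need a number of variables proportional to the restricted condition number. \citet{Lin2026} extend this barrier, up to subpolynomial factors, to polynomial-time algorithms under a small-set expansion hypothesis. \citet{Garber2026} bounds the convergence rates attainable with sparse projections, and \citet{Braverman2016} bound the number of bits needed to estimate weak sparse signals. None of these results locates the condition number at which reading a few columns stops being enough, and we know of no earlier result that does.

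\subsection{Our Contributions}
Let $s$ bound the sparsity, let $\kappa$ bound the restricted condition number of order $r\ge2s$, and put
\begin{equation}\label{eq:ks}
t=r/s,\qquad g=\sqrt{1-1/t},\qquad \ks=2t+2\sqrt{t(t-1)}.
\end{equation}
\begin{itemize}
\item First, we construct designs with restricted condition number at most $\ks$ on which every adaptive, randomized procedure must activate $\Omega(p/s)$ variables without noise, and $\Omega(p/s^2)$ variables under Gaussian noise of any variance. A variant holds even if the central machine has unrestricted use of its own data.
\item Second, for every $\kappa<\ks$ and integer $t$, we give a procedure that returns the pooled oracle estimator after activating a nearly linear number of variables in $s$. It stops as soon as no new variable is proposed.
\item Finally, for every $\kappa<\ks$ and every $r\ge2s$, a tree search returns the same estimator in time linear in $p$ for fixed $s$ and $r$. For fixed $s\ge4$, the number of variables needed therefore jumps from $O(1)$ to $\Theta(p)$ exactly at $\ks$.
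\end{itemize}

Three ingredients have precedents. A hidden sparse linear dependence among predictors underlies the low-degree lower bounds of \citet{Kelner2024} and \citet{Buhai2024}. Balancing upper and lower eigenvalue bounds over averages of sparse vectors is the method of \citet{Cai2014}. The tree search is multipath matching pursuit \citep{Kwon2014}; we contribute an analysis in which its lists are longer than the order of the isometry condition.

\subsection{Organization}
Section 2 defines the class of procedures and presents the hard design and the two algorithms. Section 3 states the assumptions and theorems, Section 4 compares the thresholds numerically, and Section 5 concludes. All proofs are in the supplement that follows the references.

\subsection{Notation}
Let $[p]=\{1,\dots,p\}$. For $u\in\mathbb R^p$ and $V\subseteq[p]$, the vector $u_V$ equals $u$ on $V$ and is zero elsewhere. We write $\one$ for the all-ones vector and $I_V$ for the coordinate projection onto $V$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We put $\langle u,v\rangle_\Sigma=u^\top\Sigma v$ and $\|u\|_\Sigma^2=u^\top\Sigma u$. The symbol $\Ave$ denotes a uniform average, and $\bar u_I=\Ave_{i\in I}u_i$ for a family of vectors $u_i$. The quantities in \eqref{eq:ks} satisfy
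\begin{equation}\label{eq:id}
\ks=2t(1+g)=\frac{2}{1-g}=1+t(1+g)^2<4t .
\end{equation}

\section{Methods}

\subsection{Problem Setup and Active-Set Procedures}
Machine $k=1,\dots,m$ holds a fixed design $X_k\in\mathbb R^{n\times p}$ and responses $Y_k=X_k\theta^*+\epsilon_k$. Machine 1 is the center, and $N=nm$. Put
\[
\Sigma_k=\frac{X_k^\top X_k}{n},\qquad w_k=\frac{X_k^\top Y_k}{n},\qquad \Sigma=\Ave_k\Sigma_k,\qquad w=\Ave_k w_k .
\]
The negative gradient of the pooled loss is $d(\theta)=w-\Sigma\theta$. Let $\cA^*=\supp(\theta^*)$, with $1\le|\cA^*|\le s$. We write $\theta^F$ for the pooled least squares fit on a set $F$. The \emph{oracle estimator} is $\theta^o=\theta^{\cA^*}$.

An \emph{active-set procedure} is given $w$, $w_1$ and the diagonals of all the $\Sigma_k$. It may \emph{activate} a variable $j$, and it then receives the $j$th column of every $\Sigma_k$. Each activation is an arbitrary, possibly randomized, function of what has been received so far. At the end, the procedure selects a subset of the activated variables. This last step may use any rule and all of the data. The cost is the number of activated variables, and there is no limit on computation.

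\medskip\noindent\textbf{Remark 2.1:} DBESS is an active-set procedure when it starts from zero, or from any value computed within the model. Its pooled gradient at $\theta$ uses the columns in $\supp(\theta)$. Splicing uses the diagonal of $\Sigma_1$ and the columns in its current and trial sets. The refit and the information criterion only choose among sets already visited. Orthogonal matching pursuit, hard thresholding pursuit \citep{Foucart2011} and the algorithm of \citet{Huang2018} also belong to the class. A dense initial value, such as an average of unrestricted least squares fits, activates all $p$ variables.

\subsection{A Design that Hides the Active Set}
For a set $S\subseteq[p]$ of size $s\ge2$, define
\begin{equation}\label{eq:design}
G_0=I+\frac1r\one\one^\top,\qquad E_S=\frac{\one_S\one_S^\top-I_S}{s-1},\qquad G_S=G_0-E_S .
\end{equation}
Under $G_S$, every predictor is the sum of a weak common factor and an individual part, and the individual parts in $S$ add up to zero. The signal $\one_S$ therefore produces a multiple of the common factor, which is equally correlated with all predictors.

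\begin{lemma}\label{lem:design}
Let $p\ge r\ge2s\ge4$. The matrix $G_S$ is positive definite, and $G_S\one_S=(s/r)\one$. It agrees with $G_0$ on the diagonal and outside $S\times S$. Every $r\times r$ principal submatrix of $G_S$ or $G_0$ has its eigenvalues in $[1-g,2]$.
\end{lemma}

By \eqref{eq:id}, the ratio of these two endpoints is $\ks$.

\subsection{Selection by a Committee of Sparse Fits}
In this subsection and the next, suppose that $2\le\kappa<\ks$ and
\begin{equation}\label{eq:src}
\|u\|^2\le\|u\|_\Sigma^2\le\kappa\|u\|^2\qquad\text{whenever }\|u\|_0\le r .
\end{equation}
Fix a signal level $b>0$, and put $\Delta=\ks-\kappa$ and $\eta=\Delta/(26000\,t^6)$. We have not optimized the numerical constants. For $V\subseteq[p]$, let $\cC(V)$ be the set of vectors $\theta$ with $\|\theta\|_0\le s$ such that
\[
|\theta_j|\ge b\ \text{ on }\supp(\theta),\qquad d_j(\theta)=0\ \text{ on }V\cap\supp(\theta),\qquad |d_j(\theta)|\le\eta b\ \text{ on }V .
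\]
Membership in $\cC(V)$ can be checked once the variables in $V$ are activated. We will see that $\theta^o\in\cC([p])\subseteq\cC(V)$ with high probability.

Suppose now that $t$ is an integer. In place of one sparse fit, we choose a committee of $J=1+\lceil1040\,t^5/\Delta\rceil$ fits $\theta_1,\dots,\theta_J\in\cC(V)$, with repetition allowed. Split each into its activated part $\beta_i=(\theta_i)_V$ and its new part $h_i=(\theta_i)_{V^c}$. The committee maximizes
\begin{equation}\label{eq:Phi}
\Phi_V=\Ave_{|I|=t}\big(\bar\beta_I^\top\Sigma\bar\beta_I-2w^\top\bar\beta_I\big)+\ks\Ave_i w^\top\theta_i-(\kappa-1)\Ave_i\|h_i\|^2-\alpha\Ave_{i\ne j}h_i^\top h_j,
\end{equation}
where $I$ ranges over subsets of $[J]$ and $2\alpha=\kappa(t-1)-(t-2)$. This criterion uses only $w$ and the activated columns. Its last term pushes the members toward different new variables.

\begin{algorithm}[ht]
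\caption{Committee selection}\label{alg:com}
\begin{algorithmic}[1]
\State \textbf{Input:} $s,t,\kappa,b$. Collect $w$ and set $V=\varnothing$.
\Repeat
\State Maximize $\Phi_V$ over $\cC(V)^J$. If there is no maximizer, report failure.
\State Activate $W=\bigcup_i\supp(h_i)$ and set $V\leftarrow V\cup W$.
\Until{$W=\varnothing$}
\State \textbf{Output:} $\theta_1$ and its support.
\end{algorithmic}
\end{algorithm}

The next lemma shows that every round captures a fixed fraction of the missing signal.

\begin{lemma}\label{lem:com}
Suppose that $t$ is an integer, \eqref{eq:src} holds, and $\theta^o\in\cC([p])$. For every $V$, the maximum of $\Phi_V$ is attained, and every maximizer satisfies
\[
\|\theta^o_W\|\ge\frac{\Delta}{136\,t^{9/2}}\,\|\theta^o_{V^c}\| .
\]
If $\supp(\theta^o)\subseteq V$, then $\theta_1=\dots=\theta_J=\theta^o$.
\end{lemma}

\noindent\textbf{Remark 2.2:} The proof applies the upper eigenvalue bound to $t$ members, and the lower bound to $\theta^o$ together with $t-1$ members. The unobserved terms $h_i^\top\Sigma h_i$ cancel in the difference. The criterion is built so that most of the remaining terms cancel when a member is replaced by $\theta^o$. What is left bounds $(\ks-\kappa)\|\theta^o_{V^c}\|^2$ by the overlap between the new variables and the missing signal.

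\subsection{Tree Search with Long Lists}
Maximizing \eqref{eq:Phi} is a combinatorial problem, so Algorithm \ref{alg:com} saves activations but not time. Our second algorithm uses more activations, runs in time linear in $p$, and does not need $t$ to be an integer. Put $M=r+\lceil2\ks s/\Delta\rceil$. Let $U(F)$ consist of the $M$ indices $j\notin F$ with the largest $|d_j(\theta^F)|$, with ties broken arbitrarily, or of all $j\notin F$ if there are fewer than $M$.

\begin{algorithm}[ht]
\caption{Tree search}\label{alg:tree}
\begin{algorithmic}[1]
\State \textbf{Input:} $s,r,\kappa,b$. Collect $w$ and set $\mathcal F_0=\{\varnothing\}$.
\For{$\ell=1,\dots,s$}
\State Set $\mathcal F_\ell=\{F\cup\{j\}:F\in\mathcal F_{\ell-1},\ j\in U(F)\}$ and activate the added variables.
\EndFor
\State \textbf{Output:} any $\theta^F$ with $F\in\bigcup_\ell\mathcal F_\ell$ and $\theta^F\in\cC([p])$, and its support.
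\end{algorithmic}
\end{algorithm}

The final test needs only the columns in $F$, because these determine $d(\theta^F)$.

\begin{lemma}\label{lem:list}
Suppose that \eqref{eq:src} holds and $\theta^o\in\cC([p])$. Then $\cC([p])=\{\theta^o\}$. Moreover, $U(F)$ meets $\supp(\theta^o)$ for every $F\subsetneq\supp(\theta^o)$.
\end{lemma}

\section{Theoretical Properties}

\subsection{Assumptions}
Throughout, $p\ge r\ge2s\ge4$. The upper bounds use three assumptions.
\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item \textbf{Noise:} The errors are independent and centered, and each satisfies $\mathbb P(|\epsilon|\ge x)\le2e^{-x^2/\sigma^2}$ for all $x\ge0$.
\item \textbf{Design:} For some $\mu>0$ and $\kappa\ge2$, we have $\mu\|u\|^2\le u^\top\Sigma u\le\kappa\mu\|u\|^2$ whenever $\|u\|_0\le r$.
\item \textbf{Signal:} $\min_{j\in\cA^*}|\theta_j^*|\ge2b$, where $b=C_0\sigma\sqrt{\log p/(\mu N)}$ and $C_0$ is a sufficiently large constant depending only on $t$ and $\kappa$.
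\end{enumerate}
The algorithms know $s,r,\mu,\kappa$ and $\sigma$, and they first divide the data by $\sqrt\mu$ to obtain \eqref{eq:src}. They do not need the exact sparsity. Assumption (B2) concerns only the pooled design, and it follows from the same bounds on each machine. On the squared scale, (B3) is weaker than Assumption (A4) of \citet{Lan2024} by a factor $s\log\log N$. Signal conditions of this order are familiar under other design conditions \citep{Zhang2010}.

\subsection{Lower Bounds and Statistical Guarantees}
We begin with the limit on all active-set procedures.

\begin{theorem}\label{thm:lower}
Let $n\ge p$ and $m\ge2$. Draw $S$ uniformly among the subsets of $[p]$ of size $s$, and let $\theta^*=\vartheta\one_S$ with $\vartheta>0$. For any active-set procedure, let $\mathcal H_q$ be the event that one of its first $q$ activated variables lies in $S$.
\begin{enumerate}[label=(\roman*)]
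\item If $\Sigma_k=G_S$ for all $k$ and there is no noise, then $\mathbb P(\mathcal H_q)\le qs/p$.
\item If $\Sigma_k=G_S$ for all $k$, $s\ge4$, and the errors are i.i.d.\ $N(0,\sigma^2)$, then
\[
\mathbb P(\mathcal H_q)\le10\,s\sqrt{q/p}.
\]
\item In (ii), replace $X_1$ by a design with $\Sigma_1=G_0$ that does not depend on $S$, and let $ns\vartheta^2\le\sigma^2$. Then the same bound holds even if the procedure is also given $(X_1,Y_1)$.
\end{enumerate}
In each case, every local design and the pooled design satisfy (B2) with $\mu=1-g$ and $\kappa=\ks$.
\end{theorem}

In part (ii), both $\vartheta/\sigma$ and $N$ may be arbitrarily large, and $\Sigma=\Sigma_1$. The example is thus compatible with every assumption of \citet{Lan2024} except (A3), including their condition on the initial value. No choice of exchange size, stopping rule or information criterion avoids the bound.

Part (iii) restricts communication alone, since the center may solve its surrogate problem exactly. Suppose it broadcasts vectors with at most $s_{\max}$ nonzero entries and receives pooled gradients. It then needs at least $p/(400s^2s_{\max})$ broadcasts to include a relevant variable with probability $1/2$. The choice $\vartheta^2=\sigma^2/(ns)$ satisfies their signal condition (A4) once $m\gg s^2\log p\log\log N$.

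\medskip\noindent\textbf{Remark 3.1:} In the setting of (i), a procedure that reads $q$ single entries of the Gram matrices, in place of columns, sees an entry that differs from $G_0$ with probability at most $qs^2/p^2$. Also, if $Cr\log p\le n<p$ for a large absolute constant $C$, the theorem holds for a padded design with $\lfloor n/2\rfloor$ in place of $p$. Both facts are proved with the theorem.

\medskip
We next show that the obstruction disappears as soon as $\kappa<\ks$. Define the dynamic range $R=\|\theta^*\|/\min_{j\in\cA^*}|\theta^*_j|$.

\begin{theorem}\label{thm:com}
Assume (B1)--(B3) with $\kappa<\ks$ and integer $t$. With probability at least $1-p^{-2}$, Algorithm \ref{alg:com} returns $\theta^o$ and $\cA^*$. It uses at most $C\min\{s,\log2R\}$ rounds and activates at most
\[
C\,s\min\{s,\log2R\}
\]
variables, where $C$ depends only on $t$ and $\kappa$.
\end{theorem}

The output is exactly the pooled least squares fit on the true active set. At least $|\cA^*|$ activations are always necessary, so the worst-case count is optimal up to the logarithm. In terms of Gram entries, $O(ps\log2R)$ suffice below the threshold, whereas $\Omega(p^2/s^2)$ are needed at it.

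\begin{theorem}\label{thm:tree}
Assume (B1)--(B3) with $\kappa<\ks$ and any $r\ge2s$. With probability at least $1-p^{-2}$, Algorithm \ref{alg:tree} returns $\theta^o$ and $\cA^*$. It activates at most $2M^s$ variables, and the center performs $O(M^s(s^3+sp))$ arithmetic operations.
\end{theorem}

Together, these results identify the threshold, including its boundary.

\begin{corollary}[Sharp Threshold]\label{cor}
Fix $s\ge4$, $r\ge2s$, $\kappa\ge2$ and $m\ge2$, and let $n\ge p$. Let $q(p)$ be the smallest budget of activations with which some active-set procedure selects $\cA^*$ with probability at least $1/2$ on every instance satisfying (B1)--(B3). If $\kappa<\ks$, then $q(p)$ is bounded in $p$. If $\kappa\ge\ks$, then $q(p)\ge p/(400s^2)$, whatever the constant in (B3).
\end{corollary}

\section{Numerical Comparison}
Table \ref{tab} evaluates the closed-form thresholds. After rescaling the design, a condition number $\kappa$ corresponds to the isometry constant $\delta=(\kappa-1)/(\kappa+1)$. The $\ell_1$ threshold $\delta_{ts}=g$ of \citet{Cai2014} corresponds to $(1+g)/(1-g)=\ks-1$.

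\begin{table}[ht]
\centering
\caption{Sharp thresholds at order $ts$.}\label{tab}
\begin{tabular}{ccccc}
\hline
&\multicolumn{2}{c}{$\ell_1$ minimization}&\multicolumn{2}{c}{Active-set procedures}\\
$t$&$\kappa$&$\delta_{ts}$&$\kappa$&$\delta_{ts}$\\
\hline
2&5.828&0.7071&6.828&0.7445\\
3&9.899&0.8165&10.899&0.8319\\
4&13.928&0.8660&14.928&0.8744\\
\hline
\end{tabular}
\end{table}

For comparison, bound the constants in Assumption (A3) of \citet{Lan2024} through $\delta=\delta_{2s}$, taking $m_s=1-\delta$, $M_s=1+\delta$ and $\nu_s=\delta$. The resulting condition already fails at $\delta=0.19$, or $\kappa\approx1.47$.

\section{Conclusion}
The design condition for best subset selection with few active variables can be relaxed to any restricted condition number of order $2s$ below $4+2\sqrt2$, and no further. Below this value the number of activated variables need not grow with the dimension. From this value on, for fixed sparsity, a constant fraction of all variables must be activated.

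The lower bound concerns how the data are accessed. The hard design is easy once the full Gram matrix is available. The bound does not cover dense broadcasts or, under noise, procedures that use the individual $w_k$ to decide which variables to activate. It remains open whether the activation count of Theorem \ref{thm:com} and the running time of Theorem \ref{thm:tree} can be achieved by one algorithm.

\newpage
\appendix
\begin{center}{\Large\bf Supplement}\end{center}

\section{Proofs of Lemmas}
We use two elementary facts. First, for vectors $u_1,\dots,u_J$ and any positive semidefinite inner product,
\begin{equation}\label{eq:avg}
k\Ave_{|I|=k}\|\bar u_I\|^2=\Ave_i\|u_i\|^2+(k-1)\Ave_{i\ne j}\langle u_i,u_j\rangle,\qquad \Ave_{i\ne j}\langle u_i,u_j\rangle\ge-\frac{\Ave_i\|u_i\|^2}{J-1}.
\end{equation}
The inequality follows from the identity with $k=J$. Second, if $\theta\in\cC(V)$ and all nonzero entries of $\theta'$ have magnitude at least $b$, then
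\begin{equation}\label{eq:noise}
|d(\theta)^\top\theta'_V|\le\eta b\sum_{j\in V:\,\theta_j=0}|\theta'_j|\le\eta\|\theta-\theta'\|^2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:design}}
The matrix $E_S$ has zero diagonal and vanishes outside $S\times S$. It has eigenvalue $1$ on $\one_S$ and eigenvalue $-1/(s-1)$ on zero-sum vectors supported in $S$. Thus $I-E_S$ is positive semidefinite, with kernel spanned by $\one_S$. It follows that $G_S\one_S=(s/r)\one$ and that $G_S$ is positive definite.

Fix $T$ with $|T|=r$, and let $i=|T\cap S|$. The submatrix of $G_0$ on $T$ has eigenvalues $1$ and $2$, which also settles the case $i=0$. Let $i\ge1$. Zero-sum vectors on $T\cap S$ have eigenvalue $s/(s-1)\in[1,2]$, and zero-sum vectors on $T\setminus S$ have eigenvalue $1$. In the basis of normalized indicators of $T\cap S$ and $T\setminus S$, the remaining block is
\[
Z=\begin{pmatrix}x+y&\sqrt{x(1-x)}\\ \sqrt{x(1-x)}&2-x\end{pmatrix},\qquad x=\frac ir,\quad y=\frac{s-i}{s-1}\in[0,1].
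\]
For $y=1$ its eigenvalues are $1$ and $2$, so $Z\preceq2I$. The lower right entry of $Z-(1-g)I$ is $1-x+g>1$. Since $g^2=1-s/r$,
\[
\det\{Z-(1-g)I\}=y(1-x+g)+g^2-(1-x)=(s-i)\Big(\frac{1-x+g}{s-1}-\frac1r\Big)\ge0 .
\]
Hence $Z\succeq(1-g)I$. \qed

\subsection{Proof of Lemma \ref{lem:com}}
Since $\Delta<4t$, we have $J-1\ge4t$ and $\eta\le1/(64t^2)$. Give $\theta^o$ the index $0$, so that $\theta_0=\theta^o$, $\beta_0=\theta^o_V$ and $h_0=\theta^o_{V^c}$. For any committee in $\cC(V)^J$ and $0\le i\le J$, put
\[
z_i=\theta_i-\theta_0,\qquad \rho_i=\theta_0-\beta_i,\qquad \pi_i=w^\top z_i .
\]
Then $h_i=\rho_i+z_i$. Each $z_i$ is $2s$-sparse, so $\|z_i\|\le\|z_i\|_\Sigma$. All averages below run over indices in $[J]$. Define
\begin{align*}
B&=\Ave_i\|z_i\|_\Sigma^2,& B'&=\Ave_{i\ne j}\langle z_i,z_j\rangle_\Sigma,& a&=\Ave_{|I|=t}\|\bar\rho_I\|_\Sigma^2,\\
H&=\Ave_i\|h_i\|^2,& Q&=\Ave_{i\ne j}h_i^\top h_j,& a_0&=\Ave_{|K|=t-1}\|\bar\rho_{K\cup\{0\}}\|_\Sigma^2,\\
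H_0&=\|h_0\|^2,& Q_0&=\Ave_i h_i^\top h_0,& \pi&=\Ave_i\pi_i ,
\end{align*}
and let $e=2\Ave_i d(\theta_0)^\top\beta_i$. By \eqref{eq:noise}, $|e|\le2\eta B$. For every vector $\beta$,
\[
\beta^\top\Sigma\beta-2w^\top\beta=\|\theta_0-\beta\|_\Sigma^2-\|\theta_0\|_\Sigma^2-2d(\theta_0)^\top\beta .
\]
Therefore $\Phi_V$ differs by a constant, which does not depend on the committee, from
\[
\Psi=a-e+\ks\pi-(\kappa-1)H-\alpha Q .
\]

\emph{Step 1: Cross terms.} We have $\Sigma\theta_0=w-d(\theta_0)$, $\Sigma z_i=d(\theta_0)-d(\theta_i)$ and $d(\theta_0)^\top\theta_0=0$. Hence, for $0\le i,j\le J$,
\[
\langle z_i,\rho_j\rangle_\Sigma=\pi_i-d(\theta_0)^\top\theta_i-d(\theta_0)^\top\beta_j+d(\theta_i)^\top\beta_j .
\]
Apply \eqref{eq:noise} to the last three terms, with $[p]$ in place of $V$ for the first of them. This gives
\begin{equation}\label{eq:cross}
|\langle z_i,\rho_j\rangle_\Sigma-\pi_i|\le\eta\big(\|z_i\|^2+\|z_j\|^2+\|z_i-z_j\|^2\big)\le3\eta\big(\|z_i\|_\Sigma^2+\|z_j\|_\Sigma^2\big).
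\end{equation}

\emph{Step 2: The two eigenvalue bounds.} For $|I|=t$, the vector $\bar h_I=\bar\rho_I+\bar z_I$ is $ts$-sparse. Apply the upper bound in \eqref{eq:src}, average over $I$, and multiply by $t$. By \eqref{eq:avg} and \eqref{eq:cross},
\begin{equation}\label{eq:U}
ta+B+(t-1)B'+2t\pi-12t\eta B\le\kappa\{H+(t-1)Q\}.
\end{equation}
For $|K|=t-1$, let $u=\bar\rho_{K\cup\{0\}}-g\bar z_K$. This vector is supported in $\bigcup_{i\in K\cup\{0\}}\supp(\theta_i)$, so it is also $ts$-sparse. Therefore $\|u\|_\Sigma^2\ge\|u_{V^c}\|^2$, where $u_{V^c}=(1+g)h_0-g\bar h_K$. Average over $K$ and multiply by $t$. Using $tg^2=t-1$ and \eqref{eq:id}, we obtain
\begin{equation}\label{eq:L}
ta_0+B+(t-2)B'-2tg\pi+12t\eta B\ge(\ks-1)H_0-g\ks Q_0+H+(t-2)Q .
\end{equation}
Subtracting \eqref{eq:U} from \eqref{eq:L} yields
\begin{equation}\label{eq:diff}
t(a_0-a)-\ks\pi-B'+24t\eta B\ge(\ks-1)H_0-g\ks Q_0-(\kappa-1)H-2\alpha Q .
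\end{equation}

\emph{Step 3: A bound on maximizers.} Use \eqref{eq:U} to bound $a$ in the definition of $\Psi$:
\[
\Psi\le(\ks-2)\pi-\frac{B+(t-1)B'}{t}+14\eta B-\Big(\kappa\frac{t-1}{t}-1\Big)\Big(H+\frac{t-2}{2}Q\Big).
\]
Both factors in the last product are nonnegative, by $\kappa\ge2$ and \eqref{eq:avg}. Also $B+(t-1)B'\ge3B/4$ by \eqref{eq:avg}. Since $\rho_0=h_0$, inequality \eqref{eq:cross} with $j=0$ gives $\pi\le\sqrt{\kappa H_0B}+3\eta B$. Using $\kappa<\ks<4t$ and $(12t+8)\eta\le1/(4t)$, we get
\[
\Psi\le8t^{3/2}\sqrt{H_0B}-\frac{B}{2t}\le64t^4H_0-\frac{B}{4t}.
\]
Thus $\Psi\to-\infty$ as $\max_i\|\theta_i\|\to\infty$. The set $\cC(V)$ is a nonempty finite union of closed polyhedra, so the maximum is attained.

The committee made of $J$ copies of $\theta_0$ has $\Psi\ge-(\kappa-1+\alpha)H_0\ge-4t^2H_0\ge-t^4H_0$. Every maximizer therefore satisfies
\begin{equation}\label{eq:B}
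B\le260\,t^5H_0 .
\end{equation}
If $H_0=0$, then all $z_i$ vanish and the lemma follows. Assume from now on that $H_0>0$.

\emph{Step 4: Exchanging a member.} Take a maximizer. Replacing $\theta_i$ by $\theta_0$ gives a feasible committee, so it does not increase $\Psi$. Sum the changes in $\Psi$ over $i\in[J]$. The terms $a$ and $Q$ are averages over $t$-subsets and pairs, while $e$, $\pi$ and $H$ are averages over single members. The sum is therefore
\[
t(a_0-a)+e-\ks\pi-(\kappa-1)(H_0-H)-2\alpha(Q_0-Q)\le0 .
\]
Combine this with \eqref{eq:diff}. The terms in $a_0-a$, $\pi$, $H$ and $Q$ cancel, leaving
\[
\Delta H_0\le(2\alpha+g\ks)Q_0-e-B'+24t\eta B\le(2\alpha+g\ks)Q_0+\Big(\frac1{J-1}+25t\eta\Big)B .
\]
By \eqref{eq:B} and the choice of $J$ and $\eta$, the last term is at most $\Delta H_0/2$. Since $0<2\alpha+g\ks\le t\ks<4t^2$, we conclude that $Q_0\ge\Delta H_0/(8t^2)$.

Finally, $\bar h=\Ave_ih_i$ is supported in $W$, and $\|\bar h\|\le\sqrt{H_0}+\sqrt B\le17t^{5/2}\sqrt{H_0}$. Hence
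\[
\frac{\Delta H_0}{8t^2}\le Q_0=\bar h^\top\theta^o_W\le17t^{5/2}\sqrt{H_0}\,\|\theta^o_W\| ,
\]
which is the stated bound. \qed

\subsection{Proof of Lemma \ref{lem:list}}
If $\theta\in\cC([p])$, then \eqref{eq:src} and \eqref{eq:noise} give
\[
\|\theta-\theta^o\|^2\le\|\theta-\theta^o\|_\Sigma^2=d(\theta^o)^\top\theta+d(\theta)^\top\theta^o\le2\eta\|\theta-\theta^o\|^2 .
\]
Since $2\eta<1$, we have $\theta=\theta^o$.

Now let $A=\supp(\theta^o)$ and $F\subsetneq A$, and suppose that $U=U(F)$ is disjoint from $A$. Then $|U|=M$. Put
\[
\rho=\theta^o-\theta^F,\qquad h=\theta^o_{A\setminus F},\qquad a=\|\rho\|_\Sigma^2,\qquad \tau=\min_{j\in U}|d_j(\theta^F)| .
\]
We have $\Sigma\rho=d(\theta^F)-d(\theta^o)$, where $d(\theta^F)$ vanishes on $F$ and $d(\theta^o)$ vanishes on $A$. By the definition of $U$, $|d_j(\theta^F)|\le\tau$ on $A\setminus F$. Thus
\[
b\|h\|_1\le\|h\|^2\le\|\rho\|^2\le a=d(\theta^F)^\top h\le\tau\|h\|_1 .
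\]
In particular $\tau\ge b$, so $|(\Sigma\rho)_j|\ge(1-\eta)\tau$ for $j\in U$. For such $j$, let $v_j$ be the $j$th coordinate vector multiplied by $a/(\Sigma\rho)_j$, and let $z_j=v_j-\rho$. Then $\langle z_j,\rho\rangle_\Sigma=0$ and
\[
0<H:=\Ave_{j\in U}\|v_j\|^2\le\frac{\|h\|_1^2}{(1-\eta)^2}\le\frac{s\|h\|^2}{(1-\eta)^2}.
\]
Put $B=\Ave_j\|z_j\|_\Sigma^2$ and $B'=\Ave_{i\ne j}\langle z_i,z_j\rangle_\Sigma$, with indices in $U$. By orthogonality, $B\le\Ave_j\|v_j\|_\Sigma^2\le\kappa H$.

Apply the upper bound in \eqref{eq:src} to $\bar v_I=\rho+\bar z_I$ for $I\subseteq U$ with $|I|=r$. Apply the lower bound to $\rho-g\bar z_K=(1+g)\rho-g\bar v_K$ for $K\subseteq U$ with $|K|=r-s$. The vectors $\rho$ and $v_j$, $j\in U$, have disjoint supports. Averaging, and using $rg^2=r-s$ and \eqref{eq:id}, gives
\[
ra+B+(r-1)B'\le\kappa H,\qquad ra+B+(r-s-1)B'\ge s(\ks-1)\|h\|^2+H .
\]
By \eqref{eq:avg} and the choice of $M$, we have $-sB'\le s\kappa H/(M-1)<\Delta H/2$. Subtracting the first inequality from the second, we obtain
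\[
s(\ks-1)\|h\|^2<\Big(\kappa-1+\frac\Delta2\Big)H\le\Big(\ks-1-\frac\Delta2\Big)\frac{s\|h\|^2}{(1-\eta)^2}.
\]
This is impossible, because $(1-\eta)^2(\ks-1)\ge\ks-1-2\eta\ks\ge\ks-1-\Delta/2$. \qed

\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm:lower}}
Designs with the stated Gram matrices exist because $n\ge p$. The claim about (B2) follows from Lemma \ref{lem:design}, since the bounds are preserved under averaging.

Run the procedure on its initial data, but answer every activation with the corresponding column of $G_0$. Let $L$ be the set of its first $q$ activations in this run, so $|L|\le q$. By Lemma \ref{lem:design}, the real run agrees with this one until a variable in $S$ is activated. Hence
\[
\mathcal H_q=\{L\cap S\ne\varnothing\}.
\]

\emph{Part (i).} Every $w_k$ equals $\vartheta(s/r)\one$. Thus $L$ is independent of $S$, and a union bound gives $qs/p$. The same argument proves the claim about single entries in Remark 3.1, because a given pair of distinct indices lies in $S$ with probability $s(s-1)/\{p(p-1)\}\le s^2/p^2$.

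\emph{Part (ii).} We may assume that $q\ge1$ and $p\ge6s$, since otherwise the bound is trivial. The initial data are determined by the independent vectors $w_1$ and $w'=\Ave_{k\ge2}w_k$. Both are Gaussian with mean $\vartheta(s/r)\one$, and their covariances are $\sigma^2G_S/n$ and $\sigma^2G_S/(N-n)$. Call their joint law $P_S$, and let $P_0$ be the law with $G_0$ in place of $G_S$ in the covariances.

Put $D_S=G_0^{-1/2}E_SG_0^{-1/2}$. We have
\[
G_0^{-1}=I-\frac{\one\one^\top}{p+r}\preceq I,\qquad -\frac13I\preceq E_S\preceq\frac1s\one_S\one_S^\top ,
\]
and consequently
\begin{equation}\label{eq:D}
\|D_S\|\le1-\frac{s}{p+r}\le1-\frac s{2p},\qquad \|D_S\|_F^2\le\|E_S\|_F^2=\frac s{s-1}\le\frac43 .
\end{equation}
Let $\phi_\Gamma$ be the $N(0,\Gamma)$ density. For symmetric $D,D'$ of norm less than one, Gaussian integration gives $\int\phi_{I-D}\phi_{I-D'}/\phi_I=\det(I-DD')^{-1/2}$. There are two independent vectors, so
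\[
\int\frac{dP_S\,dP_{S'}}{dP_0}=\Lambda(S,S'),\qquad\text{where }\Lambda(S,S')=\det(I-D_SD_{S'})^{-1}.
\]

The moduli of the eigenvalues of $D_SD_{S'}$ sum to at most its nuclear norm, which is at most $\|D_S\|_F\|D_{S'}\|_F\le4/3$. All but the largest are therefore at most $2/3$. Since $1-x\ge3^{-3x/2}$ on $[0,2/3]$,
\[
\Lambda(S,S')\le\frac{9}{1-\|D_SD_{S'}\|}.
\]
By \eqref{eq:D}, this is always at most $18p/s$. For a better bound, let $i=|S\cap S'|$. Each nonzero column of $E_S$ has squared norm $1/(s-1)$, and $E_S\one=\one_S$. Hence
\[
\|D_SD_{S'}\|\le\|E_SG_0^{-1}E_{S'}\|\le\|E_SI_{S\cap S'}\|_F\,\|I_{S\cap S'}E_{S'}\|_F+\frac s{p+r}\le\frac i{s-1}+\frac16 .
\]
If $i\le s/2$, the right side is at most $5/6$, and $\Lambda(S,S')\le54$.

Fix $j$, and draw $S,S'$ independently and uniformly among the sets of size $s$ that contain $j$. Then $\mathbb E(i-1)=(s-1)^2/(p-1)$, and $i>s/2$ implies $i-1\ge(s-1)/2$. Markov's inequality gives $\mathbb P(i>s/2)\le2s/p$. Therefore $\mathbb E\Lambda(S,S')\le54+36=90$. The mixture $\bar P_j=\Ave_{S\ni j}P_S$ thus satisfies
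\begin{equation}\label{eq:chi}
\int\Big(\frac{d\bar P_j}{dP_0}\Big)^2dP_0\le90 .
\end{equation}
The set $L$ is a function of the initial data and of independent randomness. Two applications of the Cauchy--Schwarz inequality give
\[
\mathbb P(\mathcal H_q)\le\frac sp\sum_{j=1}^p\bar P_j(j\in L)\le\frac sp\sum_{j=1}^p\sqrt{90\,P_0(j\in L)}\le\frac sp\sqrt{90\,pq}\le10s\sqrt{q/p}.
\]

\emph{Part (iii).} The initial data are now determined by the independent pair $(Y_1,w')$. Under $P_0$, let $Y_1\sim N(0,\sigma^2I)$ and let $w'$ be as before. Then
\[
\int\frac{dP_S\,dP_{S'}}{dP_0}=\exp\Big(\frac{n\vartheta^2}{\sigma^2}\one_S^\top G_0\one_{S'}\Big)\Lambda(S,S')^{1/2}\le e^{3/2}\Lambda(S,S')^{1/2},
\]
because $\one_S^\top G_0\one_{S'}\le s+s^2/r\le3s/2$. Since $e^{3/2}\sqrt{90}<90$, inequality \eqref{eq:chi} still holds, and the proof ends as in (ii).

\emph{The case $n<p$.} Use a block diagonal design. Place the example on $\lfloor n/2\rfloor$ rows and columns. On the other rows and columns, place a fixed matrix whose Gram matrix, normalized by $n$, has restricted eigenvalues of order $r$ in $[1,2]$. Such a matrix exists when $n\ge Cr\log p$ \citep{Baraniuk2008}. The data in the second block are independent of $S$ and of the first block, so they can be treated as internal randomness of the procedure. \qed

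\subsection{Proof of Theorem \ref{thm:com}}
After rescaling, $\mu=1$. For $j\in\cA^*$, the error $\theta^o_j-\theta^*_j$ is a linear form in the noise whose coefficient vector has squared norm at most $1/N$. For $j\notin\cA^*$, we have $d_j(\theta^o)=x_j^\top(I-\Pi)\epsilon/N$, where $x_j$ is the $j$th pooled column and $\Pi$ projects onto the span of the columns in $\cA^*$. This coefficient vector has squared norm at most $\kappa/N$.

By the sub-Gaussian tail bound and a union bound over these $p$ forms, the event
\[
\|\theta^o-\theta^*\|_\infty\le b,\qquad \|d(\theta^o)\|_\infty\le\eta b
\]
fails with probability at most $2p\exp(-c\,\eta^2C_0^2\log p/\kappa)$ for an absolute constant $c>0$. This is at most $p^{-2}$ when $C_0$ is large enough. On this event, (B3) gives $\supp(\theta^o)=\cA^*$, $\theta^o\in\cC([p])$, and $\|\theta^o\|/\min_{j\in\cA^*}|\theta^o_j|\le3R$.

Let $\gamma=\Delta^2/(136^2t^9)$. While $\cA^*\not\subseteq V$, Lemma \ref{lem:com} shows that each round activates a new member of $\cA^*$ and multiplies $\|\theta^o_{V^c}\|^2$ by at most $1-\gamma$. As long as this squared norm is nonzero, it is at least $\min_{j\in\cA^*}|\theta^o_j|^2$. There are consequently at most $\min\{s,\,1+2\gamma^{-1}\log3R\}$ such rounds, and each activates at most $Js$ variables. In the next round, Lemma \ref{lem:com} gives $\theta_i=\theta^o$ for all $i$. Thus $W=\varnothing$, and the algorithm returns $\theta^o$. \qed

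\subsection{Proofs of Theorem \ref{thm:tree} and Corollary \ref{cor}}
Work on the event from the preceding proof. By Lemma \ref{lem:list} and induction, $\mathcal F_\ell$ contains a subset of $\cA^*$ of size $\ell$ for each $\ell\le|\cA^*|$. Hence $\theta^o$ is among the fits tested, and by the same lemma it is the only vector that passes.

The tree has at most $\sum_{\ell\le s}M^\ell\le2M^s$ nodes. Each node needs at most one new activation and a linear solve of size at most $s$. It then needs $O(sp)$ operations to compute $d(\theta^F)$ and select the largest entries. This proves Theorem \ref{thm:tree}.

For $\kappa<\ks$, it follows that $q(p)\le2M^s$. For $\kappa\ge\ks$, use Theorem \ref{thm:lower}(ii) with $\vartheta\ge2b$ and Gaussian errors of variance $\sigma^2/2$, which satisfy (B1). Selecting $\cA^*$ with at most $q$ activations implies $\mathcal H_q$. Thus $10s\sqrt{q/p}\ge1/2$, which gives $q\ge p/(400s^2)$. \qed

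\end{document}
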